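\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\tK}{\tilde{K}}

\begin{document}

\title{A Chinese Remainder Proof of the Coded Caching Rates for Resolvable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching uses the memory of end users to let one transmission serve several requests. Tang and Ramamoorthy gave achievable rates for two-hop relay networks with the resolvability property. We give a short, self-contained proof of their theorem, for any number of files and any cache size, under their vanishing-error definition of achievability. Subfiles are read as integers, and each relay carries the usual coded caching sums reduced modulo an integer of its own. The moduli are pairwise coprime, so users decode by the Chinese remainder theorem. The proof needs no relay-dependent subfiles, no precoding of the library and no finite fields. It also yields the term of the rate that concerns small libraries, for which the routing argument in the original proof is insufficient.
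\end{abstract}

\section{Introduction}
A cache lets a user store part of a library before deciding which file it wants. Maddah-Ali and Niesen \cite{MN} showed that on a shared link, well-chosen caches also let the server satisfy many users with one sum of subfiles. Each user subtracts the terms that it has stored and is left with a term that it needs.

Ji et al.\ \cite{Ji} studied this problem when the server reaches the users through $h$ relays and each user is attached to $r$ of them. Tang and Ramamoorthy \cite{TR} obtained lower rates for networks with the resolvability property. Their theorem, restated as Theorem~\ref{thm:main} below, is the subject of this paper. The simplest earlier proof that we know is that of Zewail and Yener \cite{ZY}. It encodes the library into $h$ libraries with a maximum distance separable (MDS) code and runs a separate placement and delivery for each relay.

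In this work we use one uncoded placement and let the $i$-th relay carry the sums of \cite{MN} \emph{modulo $m_i$}, where $m_1,\dots,m_h$ are pairwise coprime. A user then learns each missing subfile modulo $r$ coprime integers, and this determines the subfile.

The ingredients have known sources. Subset labels, coded sums and memory sharing come from \cite{MN}, and caching by parallel class comes from \cite{TR}. Coding so that any $r$ relays suffice is used in \cite{Ji,ZY}. Codes made of residues are classical (see \cite{GRS}), and Zhang \cite{Zhang} used them for network coding. Our contribution is to combine these ideas so that several stages of the earlier proofs drop out.

\subsection{Main contributions}
\begin{itemize}
\item We prove the whole theorem of \cite{TR} for resolvable networks from one delivery formula and memory sharing. No result on caching or codes is assumed. Decoding rests on the fact that a multiple of several pairwise coprime integers is a multiple of their product.
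\item The server rate in the theorem is a minimum of two terms. In \cite{TR} the second is attributed to routing. We show that routing does not always attain it, and we obtain it from the same formula as the first.
\end{itemize}

Section~\ref{sec:form} fixes the model and reviews the earlier proofs. Section~\ref{sec:scheme} contains the scheme and the proof. Section~\ref{sec:perf} compares the arguments, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation and Background}
\label{sec:form}
We use the model of \cite{TR} and write $[m]=\{1,\dots,m\}$. A server has one link to each of the relays $\Gamma_1,\dots,\Gamma_h$. There are $K$ users. A user $U_\calV$ is labeled by an $r$-subset $\calV\subseteq[h]$ and has one link from each $\Gamma_i$ with $i\in\calV$.

\begin{definition}
The network has the \emph{resolvability property} if the user labels can be divided into \emph{parallel classes} $\calP_1,\dots,\calP_{\tK}$, each of which is a partition of $[h]$.
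\end{definition}

A class has $h/r$ members, so $\tK=Kr/h$.

\begin{example}
\label{ex:net}
Let $h=4$ and $r=2$, with one user for each pair of relays. The classes are $\calP_1=\{12,34\}$, $\calP_2=\{13,24\}$ and $\calP_3=\{14,23\}$. A network such as this one, in which every $r$-subset is a label, is called a combination network.
\end{example}

The server holds $N$ files $W_1,\dots,W_N$, each uniform on $\{0,\dots,2^F-1\}$. In the placement phase, each user stores a function of the files of size $MF$ bits. In the delivery phase, each user requests one file, and the requests are known to all nodes. The server sends $R_1F$ bits to each relay. From these, the relay computes $R_2F$ bits for each of its users. A user decodes from its cache and its $r$ incoming signals. Throughout, ``$b$ bits'' means an alphabet of at most $2^b$ values, where $b$ need not be an integer.

The triplet $(M,R_1,R_2)$ is \emph{achievable} if there are such schemes for all large $F$ whose error probability, maximized over users and requests, tends to $0$ as $F\to\infty$.

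Our schemes err only by ignoring a vanishing fraction of the possible files. Call a triplet \emph{realizable} if, for all large real $F$, some scheme with the above cache and signal sizes makes no error on files drawn from a set of size $(1-o(1))2^F$. The next lemma is the standard memory sharing argument.

\begin{lemma}
\label{lem:share}
Realizable triplets are achievable and form a convex set.
\end{lemma}
\begin{IEEEproof}
Replace any file outside the permitted set by a fixed file inside it. The error probability is then $o(1)$. For convexity, let $0<\lambda<1$ and take two schemes with parameters $\lambda F$ and $(1-\lambda)F$. The product of their permitted sets has size $(1-o(1))2^F$. Regard a file as a pair in this product and run one scheme on each coordinate. The sizes in bits add.
\end{IEEEproof}

Three earlier arguments are relevant. In \cite{TR}, each subfile of \cite{MN} is cut into $r$ further pieces, and an index map tells each relay which piece to serve to which user. Yan, Wigger and Yang \cite{YWY} recover that scheme for resolvable combination networks by transforming placement delivery arrays. Zewail and Yener \cite{ZY} cut each file into $r$ parts, encode these into $h$ symbols, and cut each symbol into subfiles for the users of one relay; see \cite[Sec.~II-C]{Wan} for a compact account. Their argument does not need resolvability. It is stated for combination networks with $N\ge K$, where only the first term of (\ref{eq:r1}) below matters. The second term follows by inserting another shared-link scheme, as \cite[Remark~4]{ZY} allows.

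\section{Proposed Caching Scheme}
\label{sec:scheme}
Each class partitions $[h]$, so every relay has exactly one user of each class. This is all that we use about resolvability.

Fix $t\in\{0,\dots,\tK\}$, let $F$ be large, and put
\[
M=\frac{Nt}{\tK},\qquad L=\binom{\tK}{t},\qquad Q=2^{F/(rL)}.
\]
Give the relays pairwise coprime moduli just below $Q$. A familiar device, used by G\"odel \cite{Godel}, provides them:
\[
m_i=1+h!\,\bigl(\lfloor Q/h!\rfloor-i\bigr),\qquad i\in[h].
\]
Indeed, a prime dividing $m_i$ and $m_{i'}$ with $i<i'$ divides $h!\,(i'-i)$, hence divides $h!$, and so cannot divide $m_i$. With $q=m_h$, we have
\begin{equation}
\label{eq:size}
Q-(h+1)!<q\le m_i\le Q .
\end{equation}

The permitted files are the integers in $[0,q^{rL})$. By (\ref{eq:size}) there are $(1-o(1))2^F$ of them. Write each file in base $q^r$. Its $L$ digits are the subfiles, and we label them by the $t$-subsets of $[\tK]$:
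\[
W_n=(W_{n,\calT}:\calT\subseteq[\tK],\ |\calT|=t),\qquad 0\le W_{n,\calT}<q^r.
\]

In the placement phase, a user of class $j$ stores every $W_{n,\calT}$ with $j\in\calT$. This is a fraction $t/\tK=M/N$ of the $NL$ digits in the library. A digit fits in $F/L$ bits, so the cache fits in $MF$ bits.

\begin{theorem}[stated in \cite{TR}]
\label{thm:main}
Let a network with $h$ relays, $K$ users and $r$ relays per user have the resolvability property, and let the library have $N$ files. For $M\in\{0,\frac{Nh}{Kr},\frac{2Nh}{Kr},\dots,N\}$, the rates
\begin{align}
R_1&=\min\left\{\frac{K(1-\frac MN)}{h(1+\frac{KrM}{hN})},\ \frac Nr\Bigl(1-\frac MN\Bigr)\right\},\label{eq:r1}\\
R_2&=\frac1r\Bigl(1-\frac MN\Bigr)\nonumber
\end{align}
are achievable. So is the lower convex envelope of these points on $0\le M\le N$.
\end{theorem}
\begin{IEEEproof}
In our notation, $R_1=\min\{\tK/(t+1),N\}\,R_2$.

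\emph{Delivery.} Let $d(i,j)$ be the index of the file requested by the class-$j$ user of $\Gamma_i$. For each $(t+1)$-subset $C\subseteq[\tK]$, the server sends $\Gamma_i$ the residue
\begin{equation}
\label{eq:x}
X_{i,C}=\Bigl(\sum_{j\in C}W_{d(i,j),\,C\setminus\{j\}}\Bigr)\bmod m_i .
\end{equation}
The relay passes it to its $t+1$ users whose classes lie in $C$.

\emph{Decoding.} Suppose that $U_\calV$ has class $j$, requests $W_n$, and lacks the digit $W_{n,\calT}$, so that $j\notin\calT$. For each $i\in\calV$, this digit is a term of $X_{i,\calT\cup\{j\}}$. Every other term has $j$ in its label and is therefore cached. By subtraction, the user learns $W_{n,\calT}$ modulo $m_i$ for every $i\in\calV$. By coprimality it knows $W_{n,\calT}$ modulo $\prod_{i\in\calV}m_i\ge q^r$, which determines the digit.

\emph{Rates.} A residue fits in $F/(rL)$ bits. Each relay sends each of its users one residue for each of the $L(1-M/N)$ missing digits, which gives the rate $R_2$. A relay has $\tK$ users and forwards each incoming residue $t+1$ times, so its incoming rate is $\tK R_2/(t+1)$. Thus the first term of (\ref{eq:r1}) is realizable.

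For $t=0$, formula (\ref{eq:x}) reads $X_{i,\{j\}}=W_{d(i,j)}\bmod m_i$, so the server need only send $\Gamma_i$ one residue per file. Hence $(0,N/r,1/r)$ is realizable. The case $t=\tK$ gives $(N,0,0)$. The segment between these two triplets consists of the triplets $(M,NR_2,R_2)$, so the second term is realizable by Lemma~\ref{lem:share}. Since $R_2$ is affine in $M$, the same lemma shows that the whole lower convex envelope is achievable.
\end{IEEEproof}

We illustrate the decoding step with small moduli.

\begin{example}
In Example~\ref{ex:net}, take $t=1$ and $(m_1,\dots,m_4)=(13,11,9,8)$, so that a file has three digits in base $64$. Let $U_{12},U_{13},U_{24}$ request $W_1,W_2,W_3$, respectively. Suppose that $U_{12}$ lacks $W_{1,\{2\}}=50$ and has cached $W_{2,\{1\}}=20$ and $W_{3,\{1\}}=41$. It receives
\begin{align*}
X_{1,\{1,2\}}&=(50+20)\bmod 13=5,\\
X_{2,\{1,2\}}&=(50+41)\bmod 11=3.
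\end{align*}
Subtraction shows that the missing digit is $11$ modulo $13$ and $6$ modulo $11$. The only such integer in $[0,64)$ is $50$. The two relays reduce different sums, and the user cancels the unwanted terms before it combines the residues.
\end{example}

The proof in \cite{TR} obtains the second term of (\ref{eq:r1}) by routing, on the grounds that some users of a relay request the same file. However, those users may need different parts of that file from the relay. The next example shows that no choice of routes repairs this, so a proof of the full theorem needs some coding even when $M=0$.

\begin{example}
\label{ex:route}
In Example~\ref{ex:net}, let $N=1$ and $M=0$. Theorem~\ref{thm:main} gives $R_1=1/2$. Suppose that the links carry only uncoded bits of the file. If two relays both miss some bit, then the user attached to them errs with probability at least $1/2$. Every bit must therefore reach at least three of the four relays, which forces $R_1\ge3/4$.
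\end{example}

Resolvability serves only to keep the placement uncoded. Suppose instead that each user has $r$ relays and each relay has $\tK$ users, and number the users of each relay arbitrarily. Let the user numbered $j$ at $\Gamma_i$ store $W_{n,\calT}\bmod m_i$ for all $n$ and all $\calT\ni j$. This takes $MF/r$ bits for each of its relays. Use (\ref{eq:x}) with these numbers in place of classes. From each of its relays $\Gamma_i$ and its cache, a user again learns every digit of its file modulo $m_i$, so the same rates are achievable. This is the extension due to \cite{ZY}, written with residues.

\section{Performance Analysis}
\label{sec:perf}
The rates are those of \cite{TR}, so we compare the arguments that lead to them. Table~\ref{tab} summarizes the differences.

\begin{table}[t]
\centering
\caption{What the three arguments use}
\label{tab}
\footnotesize
\setlength{\tabcolsep}{3pt}
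\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{TR} & \cite{ZY} & This paper\\
\hline
Subfile label & subset, piece & subset, relay & subset\\
Library precoded & no & yes & no\\
Placements & one & one per relay & one\\
Combining relays & concatenation & MDS code & coprimality\\
Second term of (\ref{eq:r1}) & gap (Ex.~\ref{ex:route}) & another scheme & $t=0$, $t=\tK$\\
\hline
\end{tabular}
\end{table}

Compared with \cite{TR}, a relay never has to choose a piece for a user, because $\Gamma_i$ always supplies the residue modulo $m_i$. This removes the second splitting and the index map. It also makes equal requests produce equal signals at $t=0$, which is why the second term needs no separate construction.

Compared with \cite{ZY}, the residues do the job of the MDS code, and the underlying multicast mechanism is the same. The saving is that reduction modulo $m_i$ respects addition, so it can be applied once, to the outgoing sums. There are no coded libraries to define and split, no division of each cache among $r$ relays, and no code whose existence must be quoted. Moreover, $Q$ may be any large real number. The exact rates are therefore obtained for every large $F$, as the definition of achievability asks, with no divisibility assumption.

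The price is a vanishing error probability, whereas the earlier schemes are error-free for suitable $F$. For a fixed $t$, a user errs only if its requested file is not permitted. By (\ref{eq:size}) and Bernoulli's inequality, this has probability
\[
1-(q/Q)^{rL}\le rL\,(h+1)!\;2^{-F/(rL)}.
\]
If $F=rLb$ for a positive integer $b$ with $2^b\ge h$, the error can be removed. Take the digits to be polynomials of degree less than $r$ over $\mathbb F_{2^b}$ and the moduli to be $x-\alpha_i$ for distinct field elements $\alpha_i$. The proof is unchanged, and the residues now form a Reed--Solomon code. We claim no practical gain in subpacketization, since a residue is as short as a subfile of \cite{TR}.

\section{Conclusions}
\label{sec:concl}
The Tang--Ramamoorthy rates for resolvable networks follow from running the Maddah-Ali--Niesen scheme on the parallel classes, with a different modulus at each relay. One formula, together with memory sharing, gives the relay rate and both terms of the server rate. This includes the small-library term, which routing does not always attain.

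\begin{thebibliography}{9}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{Ji}
M.~Ji, M.~F. Wong, A.~M. Tulino, J.~Llorca, G.~Caire, M.~Effros, and M.~Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015, pp.~695--699.

\bibitem{TR}
L.~Tang and A.~Ramamoorthy, ``Coded caching for networks with the resolvability property,'' in \emph{Proc. IEEE ISIT}, 2016, pp.~420--424. We refer to the version arXiv:1605.01424.

\bibitem{ZY}
A.~A. Zewail and A.~Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930, 2017. Presented in part at IEEE ISIT 2017.

\bibitem{GRS}
O.~Goldreich, D.~Ron, and M.~Sudan, ``Chinese remaindering with errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1330--1338, 2000.

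\bibitem{Zhang}
Z.~Zhang, ``Network coding based on Chinese remainder theorem,'' arXiv:1208.3966, 2012.

\bibitem{YWY}
Q.~Yan, M.~Wigger, and S.~Yang, ``Placement delivery array design for combination networks with edge caching,'' in \emph{Proc. IEEE ISIT}, 2018. arXiv:1801.03048.

\bibitem{Wan}
K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``A novel asymmetric coded placement in combination networks with end-user caches,'' arXiv:1802.10481, 2018.

\bibitem{Godel}
K.~G\"odel, ``\"Uber formal unentscheidbare S\"atze der Principia Mathematica und verwandter Systeme I,'' \emph{Monatsh. Math. Phys.}, vol.~38, pp.~173--198, 1931.

\end{thebibliography}

\end{document}
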